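# Short Proofs for the Price of Edge Differential Privacy in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of three results of Koskela, Seif and Goldsmith on community recovery under edge differential privacy (DP): their general lower bound, and their guarantees for randomized response and for noisy power iteration. The lower bound follows from one double count, with no packing or coupling. Its printed form is false for some parameters, so we prove a version valid for all edge probabilities and deduce theirs from it. Both accuracy guarantees are obtained with the printed constants.

**Index Terms:** Differential Privacy, Stochastic Block Model, Lower Bounds, Spectral Clustering, Power Method.

## I. Introduction

An edge-private algorithm must hide each edge of a graph, yet the edges are its only evidence about the communities. Koskela, Seif and Goldsmith [1] quantify this tension in the binary stochastic block model (SBM). They give a necessary condition for all private algorithms (Theorem III.1) and accuracy bounds for two practical ones: graph perturbation (Theorem III.2) and noisy power iteration (Theorem III.4, their main convergence theorem). We reprove these three results. We do not treat their subsampling mechanism.

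**Related Work.** The lower bound in [1] follows Chen et al. [2], who proved such a bound up to constants. That argument combines a packing, a coupling of graphs, group privacy and the Cauchy–Schwarz inequality. Klopp and Zadik [3] swap two labels to obtain a two-point bound for exact recovery under node privacy. Our Lemma 1 is the familiar calculation behind privacy amplification by sampling [4], and our double count is an instance of the classical switching method.

The affine form of the mean of randomized response is used for adjacency matrices in [5], [6]. Entrywise bounds for Fiedler vectors appear in [7]. Our bound uses the heat semigroup, a classical device for bounding eigenfunctions.

The power iteration analysis in [1] rests on the principal-angle theorem of Hardt and Price [8] and a spectral-gap lemma from [9]. The private guarantee in [8] has an unspecified constant and success probability $9/10$. Ene and Nguyen [10] telescope the logarithm of the overlap against the normalizing constants, also with constant success probability. We telescope the same quantities, but take a negative moment. The use of small iterate entries to reduce the noise goes back to [11], [8].

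**Contributions.**

1. **Lower bound.** Theorem 1 holds for all $p>q$. It implies the inequality derived in [1] and, for sparse graphs, the stronger formula printed there. Remark 1 shows that neither holds without restrictions.
2. **Graph perturbation.** Theorem 2 is the bound of [1], for the actual Fiedler vector. No bias term needs to be estimated.
3. **Noisy power iteration.** Theorem 3 gives the bound of [1] with a smaller failure probability and for a wider range of densities. It also quantifies how small $\delta$ should be, which [1] leaves open.

**Notation.** Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. For unit vectors,

$$
\operatorname{dist}(\mathbf y,\mathbf u):=\min_{s=\pm1}\|\mathbf y-s\mathbf u\|\le\sqrt2\,\|\mathbf y-\langle \mathbf y,\mathbf u\rangle \mathbf u\|,\tag{1}
$$

because $2-2|c|\le2(1-c^2)$ for $|c|\le1$.

## II. Problem Statement & Preliminaries

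Let $n$ be even and $0\le q<p\le1$. A *labeling* is a vector $\boldsymbol\sigma\in\{\pm1\}^n$ whose entries sum to zero. Each pair $\{i,j\}$ is independently an edge, with probability $p$ if $\sigma_i=\sigma_j$ and $q$ otherwise. We write $\mathbf A$ for the adjacency matrix and $\mathbf L$ for the Laplacian, and put

$$
\mathbf u^*=\boldsymbol\sigma/\sqrt n,\qquad \gamma=n(p-q)/2.
$$

**Definition 1 (Accuracy).** A mechanism with output $\mathbf x\in\{\pm1\}^n$ is *$(\beta,\eta)$-accurate* if, for every labeling $\boldsymbol\sigma$, we have $\min_{s=\pm1}\operatorname{Ham}(\mathbf x,s\boldsymbol\sigma)\le\beta n$ with probability at least $1-\eta$.

**Definition 2 (Privacy).** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-edge DP* if $\Pr(\mathcal M(G)\in S)\le e^\epsilon\Pr(\mathcal M(G')\in S)+\delta$ for all events $S$ and all graphs $G,G'$ differing in one edge. It is *$\epsilon$-edge DP* if this holds with $\delta=0$.

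The lower bound uses no outside result. The upper bounds use three standard facts.

**(F1) Bernstein inequalities [12], [13].** Let $X_k$ be independent and centered, with $\|X_k\|\le M$. With probability at least $1-\eta$,
$$\Big\|\sum_k X_k\Big\|\le\sqrt{2V\ell}+\tfrac23M\ell.$$
For vectors, $V=\sum_k\mathbb E\|X_k\|^2$ and $\ell=\log(2/\eta)$. For symmetric $n\times n$ matrices, $V=\|\sum_k\mathbb EX_k^2\|$ and $\ell=\log(2n/\eta)$.

**(F2) Adjacency concentration [14, Thm. 5.2].** If $np\ge a\log n$, then $\|\mathbf A-\mathbb E\mathbf A\|\le C_a\sqrt{np}$ with probability at least $1-n^{-3}$, where $C_a$ depends only on $a>0$.

**(F3) Gaussian composition [15].** Suppose that in each of $N$ adaptively composed Gaussian mechanisms, the sensitivity is at most $\omega/\sqrt N$ times the noise standard deviation. Then the composition is $(\epsilon,\Phi(\omega/2-\epsilon/\omega))$-DP, where $\Phi$ is the standard normal distribution function.

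## III. Main Results & Discussions

### A. Lower Bound for All $\epsilon$-edge DP Mechanisms

Fix an $\epsilon$-edge DP mechanism. Let $P_{\boldsymbol\sigma}(\mathbf x)$ be the probability, over both the graph and the mechanism, of the output $\mathbf x$ under the labeling $\boldsymbol\sigma$. Put

$$
\theta=\log\big(1+(p-q)(e^\epsilon-1)\big).
$$

**Lemma 1.** If $\operatorname{Ham}(\boldsymbol\sigma,\boldsymbol\sigma')=d$, then $P_{\boldsymbol\sigma}(\mathbf x)\le e^{\theta dn}P_{\boldsymbol\sigma'}(\mathbf x)$.

*Proof.* The two models differ in $d(n-d)$ edge probabilities. Change these one at a time. As a function of one edge probability $w$, the probability of $\mathbf x$ is $(1-w)f_0+wf_1$, and privacy gives $|f_1-f_0|\le(e^\epsilon-1)\min(f_0,f_1)$. Moving $w$ by $p-q$ therefore multiplies this probability by at most $e^\theta$. ∎

**Theorem 1 (Necessary Condition).** Let $n\ge10$, $0\le\beta\le1/8$ and $0<\eta<1$. Let $d$ be the least even integer exceeding $\beta n$. If an $\epsilon$-edge DP mechanism is $(\beta,\eta)$-accurate, then

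$$
\theta n\ \ge\ \log\frac{3n}{16d}+\frac1d\log\frac{4(1-\eta)}{\eta}.\tag{2}
$$

*Proof.* Fix an output $\mathbf x$. Call a labeling *near* if its Hamming distance from $\mathbf x$ is at most $\beta n$, and *far* if that distance lies in $(\beta n,n/2)$.

Join each near $\boldsymbol\sigma$ to every labeling obtained by flipping $d/2$ labels in each community, all at vertices where $\boldsymbol\sigma$ agrees with $\mathbf x$. These neighbors are far, since $\beta n<d$ and $\beta n+d\le n/4+2<n/2$.

Each community of a near labeling has at least $3n/8$ agreeing vertices. By $\binom mk\ge(m/k)^k$, a near labeling has at least $(3n/(4d))^d$ neighbors. Conversely, a far labeling with a neighbor disagrees with $\mathbf x$ in at most $2d-1$ places, and each neighbor corrects $d$ of them. It thus has at most $\binom{2d-1}{d}\le4^{d-1}$ neighbors. Summing Lemma 1 over all joined pairs gives

$$
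\Big(\frac{3n}{4d}\Big)^{d}\sum_{\boldsymbol\sigma\text{ near}}P_{\boldsymbol\sigma}(\mathbf x)\ \le\ 4^{d-1}e^{\theta dn}\sum_{\boldsymbol\sigma\text{ far}}P_{\boldsymbol\sigma}(\mathbf x).
$$

Since $P_{\boldsymbol\sigma}=P_{-\boldsymbol\sigma}$, twice the left sum is the total weight of the labelings for which $\mathbf x$ is accurate. Twice the right sum is at most the weight of the remaining labelings. Summing over $\mathbf x$ and dividing by the number of labelings yields $(3n/(4d))^d(1-\eta)\le4^{d-1}e^{\theta dn}\eta$, which is (2). ∎

We now recover the form used in [1]. Let $\Delta=(e^{2\epsilon}-1)(1-p^2-q^2)$ and $B=\log(1/\eta)$. Let $A$ be either $\log\frac1{8e\beta}$, as in the proof in [1], or the smaller $\log\frac1{8e^\beta}$, as in its statement.

**Corollary 1.** Suppose an $\epsilon$-edge DP mechanism is $(\beta,\eta)$-accurate, with $1/n\le\beta<1/8$ and $0<\eta\le3/4$.

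(a) If $p-q\le8(1-8\beta)(1-p^2-q^2)$, then

$$
4(1-8\beta)\Delta n\ \ge\ A+\frac{B}{2\beta n}.\tag{3}
$$

(b) If $p-q\le8\beta(1-8\beta)(1-p^2-q^2)$ and $n\ge32$, then

$$
n\ \ge\ \frac{\beta A+\sqrt{\beta^2A^2+8(1-8\beta)\Delta B}}{8\beta(1-8\beta)\Delta}.\tag{4}
$$

*Proof.* Here $n\ge10$ and $d\le2\beta n$. So the first term on the right of (2) is at least $A$, and the second is at least $B/(2\beta n)$. Also $\theta\le\frac12(p-q)(e^{2\epsilon}-1)$.

In case (a), this gives $\theta\le4(1-8\beta)\Delta$, and (3) follows.

In case (b), $\theta\le4\beta(1-8\beta)\Delta$. The first term is also nonnegative, as $d\le n/8+2\le3n/16$. Dividing (2) by $\beta$ gives (3) with $B/\beta$ in place of $B$. Solving this quadratic inequality for $n$ gives (4). ∎

Inequality (3) is the one derived in [1, Eq. (7)], and (4) is the formula printed in its Theorem III.1. They differ because a factor $\beta$ under the root is lost there when (3) is solved for $n$. The condition in (a) holds whenever $\beta\le1/16$ and $p\le0.7$. The condition in (b) holds for fixed $\beta$ once $p$ is small enough.

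**Remark 1 (Restrictions are unavoidable).** Fix $\epsilon,p,q,\beta$, and put $\tau=(p-q)\tanh(\epsilon/2)$. Apply randomized response, defined in Section III-B, and output a labeling with the most within-community edges. This mechanism is $\epsilon$-edge DP.

A competitor at distance $h\in(\beta n,n/2]$ from the truth trails it by a sum of $m=h(n-h)\ge\beta n^2/2$ independent terms. Each term has range of length one, and the sum has mean $m\tau/2$. By Hoeffding's inequality and a union bound, the mechanism is $(\beta,\eta)$-accurate with $\eta=2^ne^{-\beta\tau^2n^2/4}$.

As $n\to\infty$, (3) would force $\tau^2\le32(1-8\beta)\Delta$. This fails when $q=0$ and $p$ is near $1$, and also when $\beta$ is near $1/8$. Similarly, (4) would force $\tau^2\le32\beta(1-8\beta)\Delta$, which fails for all small $\beta$.

Limits on $\beta n$ and $\eta$ are needed too. Every $\beta<1/n$ means exact recovery, yet both bounds diverge as $\beta\to0$. A uniform guess is private for every $\epsilon$ and achieves $\eta=1-2^{-n}$.

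### B. Graph Perturbation

Randomized response flips each pair independently with probability $\mu=1/(1+e^\epsilon)$, and is $\epsilon$-edge DP. Let $\hat{\mathbf L}$ be the Laplacian of the resulting graph. We view Laplacians as operators on $\mathbf 1^\perp$. There, let $\lambda_2\le\lambda_3$ be the two lowest eigenvalues of $\mathbf L$, and let $\mathbf u_2,\hat{\mathbf u}_2$ be lowest unit eigenvectors of $\mathbf L,\hat{\mathbf L}$.

#### 1) Auxiliary Results for Graph Perturbation

Let $\mathbf S$ be symmetric, with lowest unit eigenvector $\mathbf w$ and second lowest eigenvalue $\lambda'>\zeta$. Expanding $\mathbf y$ in an eigenbasis gives the Davis–Kahan bound

$$
\|\mathbf y-\langle\mathbf y,\mathbf w\rangle\mathbf w\|\le\frac{\|(\mathbf S-\zeta\mathbf I)\mathbf y\|}{\lambda'-\zeta}.\tag{5}
$$

**Lemma 2.** Suppose $\lambda_3>0$, and write $\mathbf u^*=c\,\mathbf u_2+\mathbf f$ with $\mathbf f\perp\mathbf u_2$. Then

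$$
|c|\,\|\mathbf u_2\|_\infty\le(1+\|\mathbf f\|)\big(n^{-1/2}+\lambda_2/\lambda_3\big).
$$

*Proof.* The matrix $e^{-t\mathbf L}$ is stochastic, so it does not increase $\|\cdot\|_\infty$. Applying it to $c\,\mathbf u_2=\mathbf u^*-\mathbf f$ gives
$$|c|e^{-t\lambda_2}\|\mathbf u_2\|_\infty\le n^{-1/2}+e^{-t\lambda_3}\|\mathbf f\|.$$
Choose $t$ with $e^{t\lambda_3}=\sqrt n$. By convexity, $e^{t\lambda_2}=(\sqrt n)^{\lambda_2/\lambda_3}\le1+\sqrt n\,\lambda_2/\lambda_3$. ∎

#### 2) Main Result for Graph Perturbation

**Theorem 2.** Let $0<\eta<1$, and put $v=\mu(1-\mu)$, $\ell=\log(2/\eta)$ and $\Lambda=\log(n/\eta)$. Assume the separation condition of [1],

$$
n(p-q)\ge C\big(\sqrt{np\Lambda}+\Lambda+n\sqrt{v\Lambda/2}\big),
$$

with a sufficiently large universal constant $C$. Then, with probability at least $1-3\eta$,

$$
\operatorname{dist}(\hat{\mathbf u}_2,\mathbf u_2)\le\frac{4\sqrt2}{n(p-q)}\Big(qn+\sqrt{8vn\ell}+\frac{4\ell}{3\sqrt n}\Big).\tag{6}
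$$

*Proof.* Given $\mathbf A$, the perturbed entries are $(1-2\mu)A_{ij}+\mu+\xi_{ij}$. The $\xi_{ij}$ are independent and centered, with $|\xi_{ij}|\le1$ and variance $v$. Hence, on $\mathbf 1^\perp$,

$$
\hat{\mathbf L}=(1-2\mu)\mathbf L+\mu n\mathbf I+\mathbf Z,\qquad
\mathbf Z=\sum_{i<j}\xi_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .
$$

The mean of the perturbation therefore moves no eigenvector.

Apply (F1) to $\mathbf Z$ and to $\mathbf L-\mathbb E\mathbf L$, with $M=2$ and with $V\le2nv$ and $V\le2np$ respectively. By the separation condition, both norms are at most $\gamma/100$ with probability at least $1-\eta$. The condition also gives $\mu\le1/100$ and $\gamma\ge100\ell$.

On $\mathbf 1^\perp$ we have $\mathbb E\mathbf L=(nq+\gamma)\mathbf I-\gamma\mathbf u^*\mathbf u^{*\top}$. Weyl's inequality gives $\lambda_3\ge nq+0.99\gamma$ and $\lambda_3-\lambda_2\ge0.98\gamma$. By (5) with $\mathbf S=\mathbf L$ and $\zeta=nq$, we get $\|\mathbf f\|\le1/99$ in Lemma 2.

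Let $X$ count the edges between the communities. Since $\mathbb Ee^X\le e^{2\mathbb EX}$, we have $X\le n^2q/2+\ell$ with probability at least $1-\eta/2$. Then $\lambda_2\le\mathbf u^{*\top}\mathbf L\mathbf u^*=4X/n\le2nq+4\ell/n$. As $\lambda_3\ge99\ell$, Lemma 2 gives

$$
\|\mathbf u_2\|_\infty\le\frac{1.1}{\sqrt n}+\frac{nq}{40\ell}.
$$

Given $\mathbf A$, apply (F1) to $\mathbf Z\mathbf u_2=\sum_{i<j}\xi_{ij}(u_{2,i}-u_{2,j})(\mathbf e_i-\mathbf e_j)$. Here $M=2\sqrt2\|\mathbf u_2\|_\infty$, and $V=2vn$ because $\sum_{i<j}(u_{2,i}-u_{2,j})^2=n$. With probability at least $1-\eta$,

$$
\|\mathbf Z\mathbf u_2\|\le2\sqrt{vn\ell}+\frac{2.2\,\ell}{\sqrt n}+\frac{nq}{20}.
$$

This is at most $1.9$ times the bracket in (6).

Finally, take $\mathbf S=\hat{\mathbf L}$, $\mathbf y=\mathbf u_2$ and $\zeta=(1-2\mu)\lambda_2+\mu n$ in (5). The numerator is $\|\mathbf Z\mathbf u_2\|$. The denominator is at least $(1-2\mu)(\lambda_3-\lambda_2)-\|\mathbf Z\|\ge0.95\gamma$. Now (1) gives (6). ∎

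### C. Noisy Power Iteration

Let $\mathbf B=\mathbf A-(\mathbf 1^\top\mathbf A\mathbf 1/n^2)\mathbf 1\mathbf 1^\top$. The algorithm of [1] draws $\mathbf y_0$ uniformly from the unit sphere and computes, for $t=1,\dots,N$,

$$
\mathbf x_t=\mathbf B\mathbf y_{t-1}+\mathbf z_t,\qquad
\mathbf z_t=\nu\big(\|\mathbf y_{t-1}\|_\infty+\tfrac1n\big)\mathbf g_t,\qquad
\mathbf y_t=\mathbf x_t/\|\mathbf x_t\|.
$$

The $\mathbf g_t$ are independent standard Gaussian vectors. The noise multiplier $\nu>0$ is called $\sigma$ in [1].

#### 1) Auxiliary Results for Noisy Power Iteration

In this part, $\mathbf B$ is any fixed symmetric matrix with a unit eigenvector $\mathbf u$ of eigenvalue $\lambda>0$, and $n\ge3$. Put

$$
m_t=\|\mathbf x_t\|/\lambda,\qquad a_t=|\langle\mathbf u,\mathbf y_t\rangle|,\qquad b_t=\sqrt{1-a_t^2}.
$$

In the two proofs we divide $\mathbf B$ and $\nu$ by $\lambda$, so that $\lambda=1$.

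**Lemma 3.** For every $T\le N$, $\ \Pr(m_1\cdots m_T\le100^{-T})\le2n^{1/4}2^{-T}$.

*Proof.* Let $X$ be Gaussian with mean $h\ne0$ and any positive variance. By symmetry and unimodality, its density at $w$ is at most $1/(2|w-h|)$. This is at most $1/|h|$ when $|w|\le|h|/2$. Splitting at $|X|=|h|/2$ gives
$$\mathbb E|X|^{-1/2}\le(2\sqrt2+\sqrt2)|h|^{-1/2}\le5|h|^{-1/2}.$$

Given the past, $m_ta_t=|\langle\mathbf u,\mathbf x_t\rangle|$ is the absolute value of such a variable, with $|h|=a_{t-1}$. Iterating, and using $a_T\le1$,

$$
\mathbb E(m_1\cdots m_T)^{-1/2}\le\mathbb E(m_1\cdots m_Ta_T)^{-1/2}\le5^T\,\mathbb Ea_0^{-1/2}.
$$

A coordinate of a uniform unit vector has density at most $\sqrt{n/(2\pi)}$. Hence $\Pr(a_0\le w)\le w\sqrt n$ and $\mathbb Ea_0^{-1/2}\le2n^{1/4}$. Markov's inequality finishes the proof. ∎

**Lemma 4.** Let $\kappa$ bound both the absolute values of the other eigenvalues of $\mathbf B$ and the Euclidean norms of its rows. Put

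$$
R=\nu\sqrt n/\lambda,\qquad K=(\kappa+8\nu\sqrt{\log n})/\lambda,\qquad c_0=2\cdot10^{-5}.
$$

If $R\le1$, $K\le c_0^2/20$ and $10\log n\le N\le n$, then $b_N\le2^{-N}+22RK$ with probability $1-O(n^{-3})$.

*Proof.* Let $T=2\lfloor N/4\rfloor$. By Lemma 3 and Gaussian tail bounds, with probability $1-O(n^{-3})$ we have $m_1\cdots m_T>100^{-T}$, and also $\|\mathbf g_t\|\le2\sqrt n$ and $\|\mathbf g_t\|_\infty\le4\sqrt{\log n}$ for all $t\le N$. The rest of the proof is deterministic.

Unit vectors satisfy $\|\mathbf y\|_\infty\ge1/n$, so $\|\mathbf z_t\|\le4R\|\mathbf y_{t-1}\|_\infty$ and $m_t\le5$. The row bound gives $\|\mathbf x_t\|_\infty\le K$. Therefore $\|\mathbf y_t\|_\infty\le K/m_t$ and $\|\mathbf z_{t+1}\|\le4RK/m_t$. Projecting $\mathbf x_{t+1}$ onto $\mathbf u^\perp$ and onto $\mathbf u$, we obtain for $t\ge1$

$$
m_{t+1}b_{t+1}\le Kb_t+\frac{4RK}{m_t},\qquad m_{t+1}\ge a_t-\frac{4RK}{m_t}.\tag{7}
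$$

Group the factors of $m_1\cdots m_T$ in consecutive pairs. Some $t<T$ has $m_tm_{t+1}\ge10^{-4}$, and hence $m_t,m_{t+1}\ge c_0$.

Whenever $m_t,m_{t+1}\ge c_0$, (7) gives $b_{t+1}\le5K/c_0^2\le1/4$, and then $m_{t+2}\ge3/4-4K/c_0\ge1/2$. By induction, $m_j\ge1/2$ and $b_j\le1/4$ for all $j>T$. For these $j$, (7) gives $b_{j+1}\le b_j/4+16RK$. Thus $b_N\le4^{-(N-T)}+22RK$, and $N-T\ge N/2$. ∎

#### 2) Main Result for Noisy Power Iteration

**Theorem 3.**

(a) *Privacy.* Let $n\ge7$ and $\nu=\epsilon^{-1}\sqrt{4N\log(1/\delta)}$, where $\log(1/\delta)\ge e^\epsilon/\pi$. Then the sequence of iterates is $(\epsilon,\delta)$-edge DP.

(b) *Accuracy.* Fix $a>0$. Suppose $np\ge a\log n$ and $n(p-q)\ge C\sqrt{np}$, where $C$ is sufficiently large in terms of $a$. Let $10\log n\le N\le n$ and $\nu\ge n^{-6}$. Then, with probability $1-O(n^{-3})$, the leading eigenvector $\mathbf u$ of $\mathbf B$ satisfies

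$$
\operatorname{dist}(\mathbf y_N,\mathbf u)\le\frac{\sqrt2\,\nu\sqrt n}{\frac13(p-q)n}.\tag{8}
$$

*Proof.* (a) Changing the edge $\{i,j\}$ changes $\mathbf B$ by $\pm\mathbf D$, where $\mathbf D=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top-2n^{-2}\mathbf 1\mathbf 1^\top$. Let $\mathbf y$ be a unit vector and $M=\|\mathbf y\|_\infty$. Using $|\mathbf 1^\top\mathbf y|\le\sqrt n$, then $M\ge n^{-1/2}$ and $n\ge7$,

$$
\|\mathbf D\mathbf y\|^2\le2M^2+8Mn^{-3/2}+4n^{-2}\le2(M+1/n)^2.
$$

So (F3) applies with $\omega=\sqrt{2N}/\nu=\epsilon/\sqrt{2\ell}$, where $\ell=\log(1/\delta)$. The hypothesis implies $\epsilon\le2\ell$. Hence $w=\epsilon/\omega-\omega/2$ satisfies $w\ge\sqrt{\ell/2}$ and $w^2/2\ge\ell-\epsilon/2$. Consequently

$$
\Phi(-w)\le\frac{e^{-w^2/2}}{w\sqrt{2\pi}}\le\frac{\delta e^{\epsilon/2}}{\sqrt{\pi\ell}}\le\delta.
$$

(b) We may assume $n$ is large. With $\mathbf W=\mathbf A-\mathbb E\mathbf A$,

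$$
\mathbf B-\gamma\mathbf u^*\mathbf u^{*\top}=\mathbf W-\frac{\mathbf 1^\top\mathbf W\mathbf 1}{n^2}\mathbf 1\mathbf 1^\top-p\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^\top}n\Big).
$$

The right side has norm at most $2\|\mathbf W\|+p$. The rows of $\gamma\mathbf u^*\mathbf u^{*\top}$ have norm $\gamma/\sqrt n\le\sqrt{np}$. On the event in (F2), Weyl's inequality lets us take $\kappa=(2C_a+2)\sqrt{np}$, and gives $\lambda\ge\gamma-\kappa\ge n(p-q)/3$.

Write the right side of (8) as $\sqrt2R_0$. If $R_0\ge1$, the claim follows from (1). Otherwise $R\le R_0<1$, and

$$
K\le\kappa/\lambda+8\sqrt{(\log n)/n}\le c_0^2/20
$$

for large $C$ and $n$. Also $R_0\ge3n^{-6.5}$, while $2^{-N}\le n^{-6.9}$. Lemma 4 gives $b_N\le R_0/2+R_0/2$, and (1) gives (8). ∎

**Remark 2 (Comparison with [1]).** Theorem III.4 of [1] takes $p>q$ to be fixed multiples of $(\log n)/n$. The density conditions in (b) then hold for large $n$, and $N=\lceil10\log n\rceil$ has the order prescribed there. The bound in [1] is

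$$
\frac{\sqrt2\,\nu(1+\frac1n)\big(\sqrt n+\sqrt{2\log(2N/\eta)}\big)}{\frac13(p-q)n-2c_1\sqrt{\log n}},
$$

which exceeds (8) whenever its denominator is positive. Our failure probability is only the $c_2n^{-3}$ term of the one stated there.

The introduction of [1] claims privacy for every $\epsilon$ and suitably small $\delta$. Part (a) proves this while accounting for both matrix entries of an undirected edge. Some such restriction is needed, since for fixed $\delta$ and $N$ the privacy loss of the first iterate grows like $\epsilon^2$. Under the hypothesis of (a) we have $\nu\ge1$, so the assumption $\nu\ge n^{-6}$ is automatic.

**Remark 3.** Lemma 4 gains a factor $K$ over (8). For constant $p>q$, $N=\lceil10\log n\rceil$ and $1\le\nu\le\sqrt{n/\log n}$, it gives error $O(\nu/n)$ in place of $O(\nu/\sqrt n)$.

## IV. Conclusion

Each result rests on one observation. For the lower bound, an edge-private mechanism is also private in the labels, so accurate and inaccurate labelings can be compared by counting. For graph perturbation, the mean of randomized response preserves the Laplacian's eigenvectors. For power iteration, the product of the normalizing constants cannot be small, and two consecutive large ones force convergence.
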